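# An upper bound theorem for the signature domains of abs-linear problems

Claude

*Autonomous unpublished manuscript*

The finite convergence of the Constrained Active Signature Method rests on the fact that there are finitely many signature domains. We determine how many there can be. For abs-linear forms with $n$ variables and $s>n$ switching variables, we give the exact maximal number of signature domains of each dimension, without any kink qualification. For fixed $n$, the total is $\Theta(2^s s^{\lfloor (n-1)/2\rfloor})$. For constrained problems that satisfy the linear independence kink qualification at all feasible points, we derive corresponding bounds. With $p$ inequalities and a fixed number $d$ of degrees of freedom, the method then needs $O(2^s(s+p)^{\lfloor d/2\rfloor})$ iterations. This order is attained for $p\ge s$ and small penalty matrices. The extremal forms also yield fully connected ReLU networks with three inputs and width five whose regions have an arbitrarily large average number of facets, contrary to a bound stated by Gaines and Bi.

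**Keywords:** abs-linear form; signature domain; upper bound theorem; linear independence kink qualification (LIKQ); active signature method; ReLU network

## 1 Introduction

Piecewise linear functions serve as local models in nonsmooth optimization, and they are the functions computed by neural networks with the Rectified Linear Unit (ReLU). If such a function is written in abs-linear form [7], the signs of its $s$ switching variables decompose $\mathbb R^n$ into polyhedra, the signature domains. The Active Signature Method [9] moves through this decomposition. Kreimeier, Walther and Griewank [12] extended it to problems with $m$ equality and $p$ inequality constraints. They proved that the resulting Constrained Active Signature Method (CASM) terminates, because the objective decreases and there are finitely many polyhedra [12, Theo. 4.2]. Counting sign patterns bounds the number of polyhedra by $3^s2^p$. Under the Linear Independence Kink Qualification (LIKQ) and for fixed $d=n-m$, it gives $O(2^s(s+p)^d)$. We ask how far these bounds can be improved.

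If the absolute values are not nested, the signature domains are the faces of a hyperplane arrangement, and Buck's formula [4] gives their maximal number. For nested absolute values, most work concerns the full-dimensional regions of ReLU networks, see, e.g., [16, 19]. Masden [13] showed that the decomposition of a generic network is dual to a subcomplex of a cube. In a hyperplane arrangement, a $k$-dimensional face has on average at most $2k$ facets [5]. Gaines and Bi [6, Theo. 3.1] state the same bound for fully connected ReLU networks of any depth. This suggests that there are only $O(2^s)$ signature domains in fixed dimension.

We show that this is the right order only for $n\le2$. Our main result, Theo. 2.6, gives for all $s>n$ the exact maximal number of signature domains of each dimension. One switching system attains all these maxima simultaneously. As a consequence, almost all of the $3^s$ signature vectors can occur if $s/n$ tends to a limit below two, and only an exponentially small fraction can occur if the limit is above two. Under LIKQ, we also obtain the exact maximum for equality constrained problems with $s>d$. For fixed $d$ and $p\ge s$, we determine the order of the worst-case iteration count of CASM.

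The closest earlier work belongs to polytope theory. Babson, Billera and Chan [3] constructed neighborly cubical spheres by mirroring and studied upper bounds for cubical spheres. Joswig and Ziegler [10] obtained neighborly cubical polytopes as projections of deformed cubes, see also [18]. Our maxima are the face numbers of these polytopes, with one facet removed. Our extremal system is an affine counterpart of their normal fans, and the use of a small deformation parameter comes from these papers. Summing $h$-vectors over all vertex links, which we do in dual form, underlies Adin's cubical $h$-vector [1]. The contributions of the present paper are the bound for arbitrary, possibly degenerate switching systems, its attainment in affine space, and the consequences for constraints, CASM and ReLU networks. Our proofs do not rely on results about cubical polytopes.

We use the notation of [12].

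**Definition 1.1 (Switching system, signature domain).** Let $c\in\mathbb R^s$ and $Z\in\mathbb R^{s\times n}$, and let $L,M\in\mathbb R^{s\times s}$ be strictly lower triangular. The *switching system*
$$z=c+Zx+Mz+L|z| \tag{1}$$
has a unique solution $z(x)$ for each $x\in\mathbb R^n$. For $\sigma\in\{-1,0,1\}^s$, the *signature domain* is $\mathcal P_\sigma\equiv\{x\mid \operatorname{sgn}z(x)=\sigma\}$. We say that $\sigma$ is *attained* if $\mathcal P_\sigma\ne\emptyset$.

Multiplying Eq. (1) by $(I_s-M)^{-1}$ does not change $z(x)$, so we assume $M=0$. We write $\Sigma=\operatorname{diag}(\sigma)$, $\alpha(\sigma)=\{i\mid\sigma_i=0\}$ and
$$[c_\sigma,\ Z_\sigma,\ L_\sigma]\equiv(I_s-L\Sigma)^{-1}[c,\ Z,\ L].$$
Row $i$ of these matrices depends only on $\sigma_1,\dots,\sigma_{i-1}$, and $L_\sigma$ is strictly lower triangular. One has $\mathcal P_\sigma=\{x\mid\operatorname{sgn}(c_\sigma+Z_\sigma x)=\sigma\}$. Hence, a nonempty signature domain is a relatively open polyhedron. Its codimension is the rank of the rows of $Z_\sigma$ indexed by $\alpha(\sigma)$.

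We write $\tau\prec\sigma$ if $\sigma_i=\tau_i$ whenever $\tau_i\neq0$. In this case, $Z_\sigma=Z_\tau+L_\tau\operatorname{diag}(\sigma-\tau)Z_\sigma$. Induction on $i$ yields
$$e_i^\top(Z_\sigma-Z_\tau)\in\operatorname{span}\{e_l^\top Z_\tau\mid l\in\alpha(\tau),\ l<i\}. \tag{2}$$

The constrained abs-linear optimization problem reads
$$\begin{aligned}\min_{x,z}\quad&a^\top x+b^\top z\\ \text{s.t.}\quad&0=g+Ax+Bz+C|z|,\\&0\ge h+Dx+Ez+F|z|,\\&z=c+Zx+L|z|,\end{aligned}\tag{CALOP}$$
with $g\in\mathbb R^m$ and $h\in\mathbb R^p$. We call $d\equiv n-m$ the number of degrees of freedom and assume $d\ge1$.

Section 2 contains the upper bound theorem for switching systems, and Section 3 treats constraints. In Section 4, we bound the iteration count of CASM from above and below. Section 5 presents examples, including the ReLU networks. Open questions are collected in Section 6.

## 2 The number of signature domains for unconstrained problems

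Throughout this section, $s>n\ge1$ and $k\equiv\lfloor(n-1)/2\rfloor$. The number of nonempty signature domains of codimension $j$ is denoted by $N_j$. We first remove degeneracies, then count on a sphere, and finally construct an extremal system.

### 2.1 Reduction to generic systems

**Definition 2.1 (Regular signature vector, generic system).** A signature vector $\sigma$ is *regular* if it is attained and $\mathcal P_\sigma$ has codimension $|\alpha(\sigma)|$. A switching system is *generic* if, for every $\sigma$, any $n+1$ rows of $[c_\sigma,Z_\sigma]$ are linearly independent.

Regularity means that LIKQ [8] holds on $\mathcal P_\sigma$. A linear system of full row rank keeps a nearby solution under small perturbations. Therefore, a regular signature vector stays regular under small changes of $c$, $Z$ and $L$.

In a generic system, every attained signature vector is regular. For fixed $L$, the generic systems are dense, since each map $[c,Z]\mapsto[c_\sigma,Z_\sigma]$ is a linear bijection.

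**Lemma 2.2.** *For every switching system, there is a generic one with the same $n$ and $s$ for which none of the numbers $N_0,\dots,N_n$ is smaller.*

*Proof.* We replace $c$ by $c+\varepsilon\eta$, where $\eta\in\mathbb R^s$ is chosen below. Let $\sigma$ be attained at $\bar x$. Put $\alpha=\alpha(\sigma)$, $a_i=e_i^\top Z_\sigma$ and
$$T(\sigma)\equiv\{i\in\alpha\mid a_i\notin\operatorname{span}\{a_l\mid l\in\alpha,\ l<i\}\}.$$
Then $|T(\sigma)|$ is the codimension of $\mathcal P_\sigma$. For $\xi\in\mathbb R^n$, let $\zeta$ solve the triangular system
$$\zeta=Z_\sigma\xi+(I_s-L\Sigma)^{-1}\eta+L_\sigma(I_s-|\Sigma|)|\zeta|.$$
For small $\varepsilon>0$, the vector $z=z(\bar x)+\varepsilon\zeta$ satisfies $|z|=\Sigma z+\varepsilon(I_s-|\Sigma|)|\zeta|$. Substitution shows that it is the switching vector of the perturbed system at $\bar x+\varepsilon\xi$.

The numbers $a_i\xi$ with $i\in T(\sigma)$ can be prescribed freely. We run through $i\in\alpha$ in increasing order. If $i\in T(\sigma)$, we prescribe $a_i\xi$ such that $\zeta_i=0$. Otherwise, $a_i\xi$ is determined by the earlier choices, and $\zeta_i-\eta_i$ depends only on $\sigma$ and $\eta_1,\dots,\eta_{i-1}$. Choosing $\eta_1,\eta_2,\dots$ successively outside finite sets, we obtain $\zeta_i\ne0$ for all attained $\sigma$ and all $i\in\alpha(\sigma)\setminus T(\sigma)$.

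Thus, for small $\varepsilon$, each attained $\sigma$ yields a signature vector $\sigma'\succ\sigma$ of the perturbed system with $\alpha(\sigma')=T(\sigma)$. By Eq. (2) and the definition of $T(\sigma)$, the vector $\sigma'$ is regular. Hence, the codimension is preserved.

To see that $\sigma\mapsto\sigma'$ is injective, let $\sigma$ and $\tau$ be attained and let $i$ be the first index at which they differ. If $\sigma_i$ and $\tau_i$ are nonzero, then $\sigma'_i\ne\tau'_i$. Otherwise, assume $\sigma_i=0\ne\tau_i$. Both domains lie in the affine space
$$\{x\mid (c_\sigma+Z_\sigma x)_l=0\ \text{ for } l\in\alpha(\sigma),\ l<i\}.$$
On both of them, $z_i$ equals the affine function $(c_\sigma+Z_\sigma x)_i$. This function vanishes on $\mathcal P_\sigma$ but not on $\mathcal P_\tau$, so it is not constant on that space. Therefore, $i\in T(\sigma)$ and $\sigma'_i=0\ne\tau_i'$.

A further small perturbation makes the system generic and keeps all $\sigma'$ regular. □

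### 2.2 Counting on the sphere

We need the following facts from McMullen's proof of the upper bound theorem for polytopes, see [14] and [20, Sec. 8.3 and 8.4]. A simple $n$-polytope $R$ with at most $s$ facets has a nonnegative $h$-vector, denoted here by $(\kappa_0,\dots,\kappa_n)$. The number of its faces of codimension $j$ equals $\sum_{i\le j}\binom{n-i}{j-i}\kappa_i$, and
$$\kappa_0=1,\qquad \kappa_i=\kappa_{n-i},\qquad i\,\kappa_i\le(s-n+i-1)\,\kappa_{i-1}. \tag{3}$$
In particular, $\kappa_i\le\kappa_i^*\equiv\binom{s-n+i-1}{i}$. If $R$ has $\binom sj$ faces of codimension $j$ for all $j\le k$, then $\kappa_i=\kappa_i^*$ for all $i\le k$.

**Definition 2.3 (Extremal numbers).** Put $S_i^*\equiv S_{n-i}^*\equiv2^s\binom{s-n+i-1}{i}$ for $0\le i\le k$. For even $n$, define the remaining number $S^*_{n/2}$ by $\sum_{i=0}^n(-1)^iS_i^*=2^{n+1}$. For $0\le j\le n$, we set
$$\Phi_j(s,n)\equiv2^{-j}\sum_{i=0}^j\binom{n-i}{j-i}S_i^*.$$

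The *homogenization* of a switching system is $z=cx_0+Zx+L|z|$, with argument $y=(x_0,x)\in\mathbb R^{n+1}$. Let $\tilde N_j$ be the number of signature vectors with $j$ zeros that it attains at points $y\ne0$.

**Lemma 2.4.** *For a generic system, one has $\tilde N_j\le\Phi_j(s,n)$ for $0\le j\le n$. Equality holds for all $j$ if every signature vector with at most $k$ zeros is attained.*

*Proof.* For $\sigma\in\{-1,1\}^s$, the points whose signature vector $\tau$ satisfies $\tau\prec\sigma$ form the cone
$$\mathcal C_\sigma=\{y\mid\Sigma[c_\sigma,Z_\sigma]y\ge0\}.$$
By genericity, this cone is pointed. At each of its nonzero points, at most $n$ inequalities are active, and they are linearly independent. Hence, $\mathcal C_\sigma$ is either $\{0\}$ or the cone over a simple $n$-polytope $R_\sigma$ with at most $s$ facets.

The faces of $R_\sigma$ of codimension $j$ correspond to the attained vectors $\tau\prec\sigma$ with $j$ zeros. Each such $\tau$ belongs to exactly $2^j$ polytopes. With $S_i\equiv\sum_\sigma\kappa_i(R_\sigma)$, summed over the polytopes that exist, we obtain
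$$\tilde N_j=2^{-j}\sum_{i=0}^j\binom{n-i}{j-i}S_i. \tag{4}$$
Eq. (3) gives $S_i=S_{n-i}\le S_i^*$ for $i\le k$. This proves the bound for odd $n$.

Now, let $n=2k+2$. The signature vectors partition the unit sphere of $\mathbb R^{n+1}$ into open cells, $\tilde N_j$ of which have dimension $n-j$. Euler's relation reads $\sum_j(-1)^j\tilde N_j=2$. By Eq. (4), it is equivalent to $\sum_i(-1)^iS_i=2^{n+1}$, that is,
$$S_{k+1}=(-1)^{k+1}2^{n+1}+2\sum_\sigma\ \sum_{\substack{0\le i\le k\\ k-i\text{ even}}}\big(\kappa_i(R_\sigma)-\kappa_{i-1}(R_\sigma)\big), \tag{5}$$
where $\kappa_{-1}\equiv\kappa^*_{-1}\equiv0$. For $i\ge1$, Eq. (3) yields
$$\kappa_i-\kappa_{i-1}\le\frac{s-n-1}{i}\,\kappa_{i-1}\le\frac{s-n-1}{i}\,\kappa^*_{i-1}=\kappa_i^*-\kappa_{i-1}^*.$$
The right-hand side is nonnegative, and for $i=0$ both differences equal one. Therefore, the right-hand side of Eq. (5) does not decrease if we replace $\kappa$ by $\kappa^*$ and sum over all $2^s$ vectors $\sigma$. This shows $S_{k+1}\le S_{k+1}^*$.

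If all signature vectors with at most $k$ zeros are attained, then all $2^s$ polytopes exist and satisfy $\kappa_i=\kappa^*_i$ for $i\le k$. Then all these estimates are equalities. □

### 2.3 An extremal switching system

The idea of the construction is to make $|z_1|,|z_2|,\dots$ approximate the values of a nonnegative polynomial at $1,2,\dots$, while the signs of the $z_i$ remain free. For this purpose, we define the affine functions
$$\lambda_n(u)\equiv u_1+\dots+u_n-1,\qquad \lambda_i(u)\equiv2^n\lambda_{i-1}(u)+\sum_{l=0}^n(-1)^l\binom nl u_{i-l}\quad\text{for } i>n.$$
Since $\binom nl\le2^{n-1}$, induction shows that $\lambda_i$ depends only on $u_1,\dots,u_i$, that all these variables have coefficients at least one, and that $\lambda_i(0)\le-1$.

**Lemma 2.5.** *Let $t\ge n$, and let $\pi\neq0$ be a polynomial of degree less than $n$ that is nonnegative at $1,\dots,t$. Put $T=\{i\le t\mid\pi(i)=0\}$. Then the equations $\lambda_n(u)=\dots=\lambda_t(u)=0$ have a solution $0\le u\in\mathbb R^t$ with zero set $T$, and they have full row rank with respect to the variables $u_i$, $i\notin T$. Both properties persist under small changes of the coefficients and constant terms.*

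*Proof.* Up to invertible row operations, the equations state that $u_1+\dots+u_n=1$ and that all $n$th differences of $u$ vanish. The $t-n$ difference equations are independent, and their solutions are the value vectors of the polynomials of degree less than $n$. Since $|T|<n$, one has $\pi(1)+\dots+\pi(n)>0$. Hence, a positive multiple of $(\pi(1),\dots,\pi(t))$ is a solution.

On the space of these polynomials, the evaluations at the points of $T$ are independent. They vanish at $\pi$, whereas $u_1+\dots+u_n$ does not. Thus, the given equations together with $u_i=0$, $i\in T$, have full row rank. This proves the rank statement, and persistence follows from it. □

For a parameter $K\ge1$, we consider the switching system
$$z_i=x_i\quad(1\le i\le n),\qquad z_{i+1}=K\lambda_i(|z|)\quad(n\le i<s). \tag{6}$$
We can now prove the main result.

**Theorem 2.6 (Upper bound theorem for switching systems).** *Let $s>n\ge1$. Every switching system with $n$ variables and $s$ switching variables satisfies*
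$$N_j\le\Phi_j(s,n)\quad\text{for }0\le j<n,\qquad N_n\le\Phi_n(s,n)-1.$$
*There is a system that satisfies LIKQ everywhere and attains all these bounds.*

*Proof.* First, we prove the bounds. By Lemma 2.2, we may assume that the system is generic. Then $N_j$ counts the signature vectors with $j$ zeros that the homogenization attains at $x_0=1$, so $N_j\le\tilde N_j$. The point $(-1,0)$ lies in one of the pointed cones $\mathcal C_\sigma$, which therefore has an extreme ray with $x_0<0$. The signature vector of this ray has $n$ zeros and is attained nowhere else. Hence, $N_n\le\tilde N_n-1$, and Lemma 2.4 gives the bounds.

Second, we show that for large $K$ every $\sigma$ with at most $k$ zeros is regular for the system (6). Put $T=\alpha(\sigma)\setminus\{s\}$ and $\pi(v)=\prod_{i\in T}(v-i)^2$. This polynomial has degree at most $2k<n$. Substituting $z_i=\sigma_iu_i$, the points of $\mathcal P_\sigma$ correspond affinely and bijectively to the vectors $u\ge0$ with zero set $\alpha(\sigma)$ that solve
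$$\lambda_i(u)=\frac{\sigma_{i+1}u_{i+1}}{K}\qquad(n\le i<s). \tag{7}$$
If we fix $u_s=|\sigma_s|$, then Eq. (7) is a small perturbation of the equations in Lemma 2.5 with $t=s-1$. Hence, such a vector $u$ exists for large $K$. Moreover, the $s-n$ equations have full row rank in the $s-|\alpha(\sigma)|$ nonzero variables. Thus, $\mathcal P_\sigma$ has dimension $n-|\alpha(\sigma)|$, as claimed.

Finally, we compare the system (6) with its homogenization. For $x_0\le0$, the signs of the coefficients of $\lambda_i$ give
$$z_{i+1}\ge K(\|x\|_1+|x_0|)\qquad(n\le i<s).$$
Hence, $z_{n+1},\dots,z_s$ are positive on the compact hemisphere $\|y\|=1$, $x_0\le0$. All signature vectors on this hemisphere have the form $(\tau,1,\dots,1)$ with $\tau\in\{-1,0,1\}^n$. For $\tau\ne0$, this vector is also attained by (6) at a large multiple of $\tau$, and it is regular because $z_i=x_i$ for $i\le n$.

Now, perturb $c$ and $Z$ so that the system becomes generic, while regular signature vectors stay regular and the positivity on the hemisphere is kept. Lemma 2.4 gives $\tilde N_j=\Phi_j(s,n)$ for all $j$. Among the signature vectors counted by these numbers, only $(0,\dots,0,1,\dots,1)$ with $n$ zeros can be missing at $x_0=1$. Thus, all bounds are attained. □

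Let $N(s,n)$ be the maximal total number of nonempty signature domains. For $s\le n$, it equals $3^s$.

**Corollary 2.7.** *For fixed $n$, one has $N(s,n)=\Theta(2^ss^{\lfloor(n-1)/2\rfloor})$. If $s,n\to\infty$ with $s/n\to\rho$, then $N(s,n)/3^s$ tends to one for $\rho<2$ and decays exponentially in $s$ for $\rho>2$.*

*Proof.* Summing over $j$ in Theo. 2.6 gives
$$N(s,n)+1=2^{-n}\sum_{i=0}^n3^{n-i}S_i^*.$$
The numbers $S_i^*$ are nonnegative, since they are attained. For fixed $n$, they are all $O(2^ss^k)$, and $S_k^*$ has exactly this order. This proves the first statement.

Since $N(s,n)$ is nondecreasing in $n$, it suffices to prove the second statement for $n=2k+1<s$. Then
$$\frac{N(s,n)+1}{3^s}=\sum_{i=0}^kq_i\,(1+3^{2i-n}),\qquad q_i\equiv\binom{s-n+i-1}{i}\Big(\frac23\Big)^{s-n}\Big(\frac13\Big)^i.$$
The factors $1+3^{2i-n}$ lie in $[1,4/3]$. The sum $q_0+\dots+q_k$ is the probability of at most $k$ failures in $s-n+k$ independent trials with failure probability $1/3$. The expected number of failures is $k+(s-2n+1)/3$, so Hoeffding's inequality yields the claim. □

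In comparison, the fact that a regular signature vector has at most $n$ zeros excludes most signature vectors only for $\rho>3$.

## 3 The number of signature domains for constrained problems

For (CALOP), the active inequalities have to be recorded as well.

**Definition 3.1 (Feasible face, LIKQ).** For $\sigma\in\{-1,0,1\}^s$ and $\omega\in\{-1,0\}^p$, let $\mathcal F_{\sigma,\omega}$ be the set of feasible $x\in\mathcal P_\sigma$ with $\operatorname{sgn}(h+Dx+Ez+F|z|)=\omega$. If it is nonempty, it is called a *feasible face*. *LIKQ* holds at its points if the active Jacobian
$$\begin{bmatrix}A+(B+C\Sigma)Z_\sigma\\ P_{\mathcal I}(D+(E+F\Sigma)Z_\sigma)\\ P_\alpha Z_\sigma\end{bmatrix}$$
has full row rank. Here, $P_{\mathcal I}$ and $P_\alpha$ select the rows with $\omega_l=0$ and $\sigma_i=0$, respectively.

This is [12, Def. 3.7] up to row operations, with all $s$ switching variables treated as kinks. LIKQ holds on a feasible face with $j$ zeros in $(\sigma,\omega)$ if and only if the face has dimension $d-j$. In this section, $N_j$ denotes the number of feasible faces with $j$ zeros.

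For $t>d$, let $\operatorname{cyc}_j(t,d)$ be the number of faces with $j$ vertices in the boundary complex of the cyclic polytope $\operatorname{conv}\{(i,i^2,\dots,i^d)\mid1\le i\le t\}$, with $\operatorname{cyc}_0=1$. The vertex sets of these faces are the zero sets in $\{1,\dots,t\}$ of the nonzero polynomials of degree at most $d$ that are nonnegative at $1,\dots,t$. By McMullen's theorem [14], a simple $d$-polytope with at most $t$ facets has at most $\operatorname{cyc}_j(t,d)$ faces of codimension $j$. For fixed $d$, one has $\sum_j\operatorname{cyc}_j(t,d)=\Theta(t^{\lfloor d/2\rfloor})$.

**Theorem 3.2 (Feasible faces).** *Let $s+p>d$. If (CALOP) satisfies LIKQ at all feasible points, then for $0\le j\le d$*
$$N_j\le2^s\operatorname{cyc}_j(s+p,d),\qquad\text{and}\qquad N_j\le2^{s-j}\operatorname{cyc}_j(s,d)\quad\text{if }p=0.$$
*For all $m\ge1$, $s>d$ and $p\ge0$, there is such a problem with $N_j\ge2^{s-j}\operatorname{cyc}_j(s+p,d)$ for all $j$. In particular, the second bound is exact for $m\ge1$.*

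*Proof.* Fix $\sigma\in\{-1,1\}^s$. The feasible points with signature vector $\tau\prec\sigma$ form a polyhedron, described by $m$ equations and $s+p$ inequalities. By Eq. (2), the gradients of its active constraints at any point arise from the active Jacobian by invertible row operations. Hence, they are linearly independent.

If the polyhedron is nonempty, we eliminate the equations and obtain $s+p$ inequalities in $\mathbb R^d$. A small perturbation preserves all active sets that occur and makes any $d+1$ of the homogenized inequalities independent. As in the proof of Lemma 2.4, these inequalities then define the cone over a simple $d$-polytope with at most $s+p$ facets. Therefore, at most $\operatorname{cyc}_j(s+p,d)$ active sets of size $j$ occur. Summing over $\sigma$ gives the first bound. For $p=0$, each feasible face with $j$ zeros is counted $2^j$ times, which gives the second bound.

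For the construction, let $m=1$ and $n=d+1$. We take the switching system (6) and the equality constraint $\lambda_s(|z|)=0$. Starting from $u_i=|z_i|$ for $i\le s$, we define $u_{s+1},\dots,u_{s+p}$ successively by solving $\lambda_i(u)=0$ for $u_i$. These are affine functions of $|z|$, and we impose the inequalities $-u_{s+l}\le0$ for $1\le l\le p$.

Let $T\subset\{1,\dots,s+p\}$ be the vertex set of a face of the cyclic polytope, and let $(\sigma,\omega)$ have zero set $T$. There are at least $2^{s-|T|}$ such pairs. The points of $\mathcal F_{\sigma,\omega}$ correspond to the vectors $u\ge0$ with zero set $T$ that satisfy Eq. (7) and $\lambda_i(u)=0$ for $s\le i\le s+p$. By Lemma 2.5 with $t=s+p$, this set is nonempty and has dimension $d-|T|$ for large $K$. Hence, LIKQ holds on it, and it persists under small perturbations of $(c,g,h)$.

It remains to ensure LIKQ at all other feasible points. If the active Jacobian of a pair $(\sigma,\omega)$ has dependent rows, then $\mathcal F_{\sigma,\omega}$ can be nonempty only if the constant terms of the active constraints lie in a proper subspace. These terms depend linearly and surjectively on $(c,g,h)$. Thus, an arbitrarily small perturbation makes all such sets empty. For $m>1$, we add $m-1$ variables and constrain them to be zero. □

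For even $d$, a single equality constraint therefore raises the maximal order from $2^ss^{d/2-1}$ to $2^ss^{d/2}$ at the same number of degrees of freedom.

## 4 The iteration count of the active signature method

We first recall the features of CASM that are needed here and then analyze its worst case.

### 4.1 The algorithm

CASM [12, Algo. 1] adds the term $\frac12x^\top Qx$ with a positive definite matrix $Q$ to the objective of (CALOP). It maintains a feasible point and a pair $(\sigma,\omega)$, whose zeros form the *working set*.

**Computing a step.** The method replaces $|z|$ by $\Sigma z$ and computes the minimizer $\hat x$ subject to the equality constraints and the working set. It moves toward $\hat x$ as far as the other sign conditions and inequalities allow. The step is *full* if $\hat x$ is reached and *blocked* otherwise. Kinks and inequalities that become active join the working set. In the case of a tie, we let all of them join, in line with the assumption in [12, Sec. 4.1] that all active constraints are recorded.

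**Dropping a constraint or a kink.** After a full step, the inequality with the most negative multiplier is dropped. Only if no such multiplier is negative, a kink that violates the normal growth condition is dropped, with the sign that yields descent. If there is no such kink either, the method stops.

### 4.2 Worst-case analysis of CASM

**Theorem 4.1.** *Suppose that (CALOP) satisfies LIKQ at all feasible points and has $N$ feasible faces. Then, for every feasible starting point and every positive definite $Q$, CASM needs at most $2N+d$ iterations. For fixed $d$, this is $O(2^s(s+p)^{\lfloor d/2\rfloor})$. For $m=p=0$ and fixed $n$, it is $O(2^ss^{\lfloor(n-1)/2\rfloor})$.*

*Proof.* After a full step, the iterate minimizes the penalized objective on its feasible face. Suppose that a constraint or kink is then dropped. By LIKQ, the next direction is a descent direction that points strictly into the permitted side of the dropped constraint, see [17, Theo. 16.5 and 16.6]. All other constraints outside the working set are inactive. Hence, the step has positive length and the objective decreases strictly. No step increases the objective. Therefore, the full steps end in distinct feasible faces, and there are at most $N$ of them.

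Each blocked step enlarges the working set, and each full step removes at most one element from it. By LIKQ, it never has more than $d$ elements. Thus, there are at most $N+d$ blocked steps. The asymptotic bounds follow from Theo. 3.2 and Cor. 2.7. □

The order of this count cannot be reduced by considering only faces that contain a signature optimal point in the sense of [12]. Every zero-dimensional face contains one, and for fixed $d$ these faces form a constant fraction of all faces in our extremal examples.

For a lower bound on the iteration count itself, we use the deformed products of polygons due to Klee and Minty [11], in the form given by Amenta and Ziegler [2]. For each $d$, there is a $\gamma_d>0$ with the following property. For every $p>d$, there are a simple $d$-polytope with at most $p$ facets, a linear objective and a starting vertex such that the simplex method with the least-index rule makes at least $\gamma_dp^{\lfloor d/2\rfloor}$ pivots. We combine this with the familiar folding by absolute values, see, e.g., [16].

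**Theorem 4.2.** *Let $d,s\ge1$, $m\ge0$ and $p>d$. There are a problem (CALOP) with these parameters that satisfies LIKQ at all feasible points and a feasible starting point such that CASM needs at least $\gamma_d2^{s-1}p^{\lfloor d/2\rfloor}$ iterations for all sufficiently small positive definite $Q$. Hence, for fixed $d$ and $p\ge s$, the order $2^s(s+p)^{\lfloor d/2\rfloor}$ in Theo. 4.1 is best possible.*

*Proof.* We may assume $m=0$, since further variables can be constrained to be zero. Let $R=\{y\mid\ell_l(y)\le0,\ 1\le l\le p\}$ be the polytope above, padded with inequalities $-1\le0$ if necessary. Let $v_0,\dots,v_r$ be the simplex path. We multiply $\ell_l$ by the $l$th power of a large number. Then, at each of $v_0,\dots,v_{r-1}$, the negative multiplier of least index is the unique most negative one.

Choose affine coordinates such that the simplex method minimizes $-y_1$, no vertex of $R$ satisfies $|y_1|=1$, and
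$$(v_0)_1<-1,\qquad -1<(v_i)_1<1\quad(0<i<r),\qquad (v_r)_1>1.$$
Let $w$ be the point of the edge $[v_0,v_1]$ with $w_1=-1$.

We define $z_1=x_1$, $z_{i+1}=2|z_i|-1$ for $i<s$, and $\theta(x_1)=2|z_s|-1$. The function $\theta$ has slopes $\pm2^s$ and breakpoints $t_i=-1+i\,2^{1-s}$ for $0<i<2^s$. At $t_i$, exactly one switching variable vanishes, and $\theta(t_i)=(-1)^i$. Consider the problem
$$\min\ -2^sx_1+\delta\psi(x_2,\dots,x_d)\qquad\text{s.t.}\quad\ell_l(\theta(x_1),x_2,\dots,x_d)\le0\quad(1\le l\le p).$$
Its feasible set is a chain of $2^s$ polytopes. Each of them is an affine copy of $R\cap\{|y_1|\le1\}$, except for the two outer ones, which are copies of $R\cap\{y_1\ge-1\}$. LIKQ holds because $R$ is simple and has no vertex with $|y_1|=1$.

We choose the linear function $\psi$ such that $w$ is its unique minimizer on $R\cap\{y_1=-1\}$ and such that it is nonconstant on all edges on which $x_1$ is constant. For small $\delta>0$, the objective is strictly monotone on every edge, and it decreases whenever $x_1$ increases along the edge. At the copies of $v_1,\dots,v_{r-1}$ where $\theta$ increases, the most negative multiplier has the same index as in the linear program. Since the feasible set is compact, the signs of the derivatives along all edges and these indices are unchanged for small $Q$.

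We start at the copy of $w$ with $x_1=t_1$. Then CASM moves from vertex to vertex along descending edges, and $x_1$ never decreases. It cannot stop before it has passed the last breakpoint, since until then there is always an edge along which $x_1$ increases. Hence, it drops the kink at each $t_i$.

Inequalities are dropped with priority. Therefore, the kink is dropped only at the vertex that minimizes $\psi$ among the feasible points with $x_1=t_i$. For each of the $2^{s-1}$ odd indices $i$, this vertex is a copy of $w$. From there, CASM follows a copy of the simplex path and makes at least $r\ge\gamma_dp^{\lfloor d/2\rfloor}$ steps. □

## 5 Examples

**Example 5.1 (Low dimensions).** Table 1 lists the maxima from Theo. 2.6 for $n\le4$.

| $n$ | $N_0$ | $N_1$ | $N_2$ | $N_3$ | $N_4$ |
|---|---|---|---|---|---|
| 1 | $2^s$ | $2^s-1$ | | | |
| 2 | $2^s$ | $2^{s+1}-4$ | $2^s-3$ | | |
| 3 | $2^s$ | $s2^{s-1}$ | $3(s-2)2^{s-2}$ | $(s-2)2^{s-2}-1$ | |
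| 4 | $2^s$ | $s2^{s-1}$ | $(5s-16)2^{s-2}+8$ | $(s-4)2^s+8$ | $(s-4)2^{s-2}+1$ |

Table 1: Maximal number $N_j$ of signature domains of codimension $j$ for $s>n$.

For $n=3$, the system (6) consists of $z_i=x_i$ for $i\le3$ and
$$\begin{aligned}z_4&=K(|z_1|+|z_2|+|z_3|-1),\\ z_{i+1}&=8z_i+K(|z_i|-3|z_{i-1}|+3|z_{i-2}|-|z_{i-3}|)\qquad(4\le i<s).\end{aligned}\tag{8}$$
For large $K$, all signature vectors with at most one zero are regular. Thus, $\mathbb R^3$ is divided into $2^s$ convex regions with $s$ facets each, and their adjacency graph is the graph of the $s$-cube.

**Example 5.2 (A feasible surface of high genus).** Consider the problem constructed in Theo. 3.2 for $n=3$, $m=1$, $p=0$ and $s\ge3$. Its feasible set is bounded, since the coefficients of $\lambda_s$ are positive. It is a connected closed surface in $\mathbb R^3$ with $2^s$ polygons, $s2^{s-1}$ edges and $s2^{s-2}$ vertices. Hence, its genus is $1+(s-4)2^{s-3}$. Polyhedral surfaces with these parameters were found by McMullen, Schulz and Wills [15]. Here, such a surface is the zero set of one function with $s$ absolute values. In particular, a kink need not resemble a hyperplane topologically. This is an obstacle to extending counting arguments for hyperplane arrangements by induction on the dimension.

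**Example 5.3 (ReLU networks).** We show that for each $s\ge4$ there is a fully connected ReLU network with three inputs, $s-2$ hidden layers of width at most five and no skip connections whose activation regions have on average at least $s/8$ facets. This holds on an open set of weights and biases.

The first hidden layer computes $y=\max(x,0)\in\mathbb R^3$. Let $z=z(y)$ be given by Eq. (8) with $K$ large. Since the coefficients of the $\lambda_i$ are at least one, there is a constant $\mu$ with $z_i+\mu\ge1+\|y\|_1$ for all $i\ge4$. For $i=4,\dots,s$, we add a layer with the five pre-activations
$$z_i,\qquad z_i+\mu,\qquad z_i+\mu+|z_{i-l}|\quad(l=1,2,3).$$
For $i=4$, these are affine functions of $y$. The last four are always positive. Using $|z_i|=2\max(z_i,0)-z_i$, the outputs of the layer therefore determine $z_i,|z_i|,\dots,|z_{i-3}|$ affinely. By Eq. (8), they also determine the pre-activations of the next layer affinely, so this defines a network of the required form.

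Now, perturb all weights and biases slightly, and use the pre-activations of the first layer as coordinates. As functions of $y$, the later pre-activations change by at most $\frac12(1+\|y\|_1)$. Hence, the four auxiliary neurons of each layer remain active everywhere. Only $s$ neurons can change sign, so there are at most $2^s$ regions. On the closed positive orthant, the pre-activations of these $s$ neurons solve a switching system whose data are close to those of (8). Since regular signature vectors persist, this orthant contains $2^{s-3}$ regions with $s$ facets each. Thus, the average number of facets is at least $s/8$.

For $s\ge49$, this exceeds the value six that [6, Theo. 3.1] states for three inputs. Since the set of parameters is open, no assumption that holds for almost all weights can restore that bound.

## 6 Summary and outlook

We determined the maximal number of signature domains of each dimension for all switching systems with $s>n$. Under LIKQ, we did the same for equality constrained problems with $s>d$. For fixed $d$ and under LIKQ, the count of feasible faces turns the finite convergence of CASM into the iteration bound $O(2^s(s+p)^{\lfloor d/2\rfloor})$, which is attained for $p\ge s$ and small $Q$.

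For $p=0$, our results are exact for the number of polyhedra, but we have not shown that a single run can visit a constant fraction of them. We do not know whether the Active Signature Method can need $\Omega(s2^s)$ iterations in three variables. With inequality constraints, Theo. 3.2 leaves a factor of up to $2^j$ between the bounds for $m\ge1$. Finally, the nesting depth of our extremal systems grows with $s$. It would be interesting to find the exact maxima for a prescribed depth, which lie between Buck's formula and Theo. 2.6.
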